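\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Fact}{Fact}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\ALG}{\mathbf{Online}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}
\title{Cost-Driven Data Replication under General Prices\\ and the Limits of Next-Request Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online data replication when each of $n$ servers has its own storage rate and each ordered pair of servers has its own transfer price. Let $\gamma$ and $\Delta$ be the max/min ratios of the storage rates and of the transfer prices, and let $\psi$ be the largest ratio between the prices of two opposite transfers. We show that the best worst-case competitive ratio of a randomized algorithm against an oblivious adversary is
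\[
\min\{\sqrt n,\ \sqrt\gamma,\ \psi\},
\]
up to a factor $O(\log^6(n\Delta))$, whenever $\Delta$ is allowed to be as large as $n$. The algorithm uses no predictions and takes time quasi-polynomial in $n\Delta$ per request. We also prove a lower bound of $\Omega(\sqrt{\min\{n,\gamma,\psi\}})$ for algorithms that know the exact times of any fixed number of future requests at every server. Hence, for $\psi\ge\min\{n,\gamma\}$ and $\Delta$ polynomial in $n$, perfect predictions of this kind improve the worst-case ratio by at most a polylogarithmic factor. For deterministic algorithms and unrestricted prices, we show that the optimal ratio is $\Theta(n)$, with or without these predictions. The upper bound, $2n-1$, is achieved by a simple polynomial-time algorithm.
\end{abstract}

\section{Introduction}

A service that keeps data at several sites pays to store each copy and pays again to move data between sites. Cost-driven replication asks when to create and delete copies so that requests, revealed one at a time, are served at low total cost. In practice neither price is uniform. Storage rates depend on the region and the provider. Transfers are charged on egress, so their prices depend on the direction.

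Models of this trade-off on a network go back to Papadimitriou \textit{et al.}~\cite{PRR} and Veeravalli~\cite{Vee}, but competitive analysis has concentrated on special price structures. For one storage rate and one transfer price, Wang \textit{et al.}~\cite{Wang} gave a $3$-competitive algorithm. Zuo, Tang and Lee improved the ratio to $2$ deterministically~\cite{ZTL} and to $1+\frac{\sqrt2}{2}$ with randomization~\cite{ZTLrand}. For distinct storage rates and one transfer price, Zuo \textit{et al.}~\cite{ZTLC} obtained $\max\{2,\min\{\gamma,3\}\}$, where $\gamma$ is the max/min ratio of the rates. For one storage rate and an undirected network, Bar-Yehuda \textit{et al.}~\cite{BKKR} obtained a ratio logarithmic in the normalized diameter, and Kantor and Kutten~\cite{KK} settled the deterministic ratio on the line. In a related model, Mansouri \textit{et al.}~\cite{MTB} gave ratios that depend on the spread of the prices. The SkyStore system~\cite{Sky} works with the full model, a directed network with regional storage rates. Its authors analyze the break-even rule for two regions and evaluate their multi-region policy experimentally. We are not aware of an earlier determination of the competitive ratio in the full model.

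Our starting point is the learning-augmented study of Zuo, Tang and Lee~\cite{ZTL}. Under uniform prices, they use a prediction of whether the next request at a server arrives before the break-even time. Their algorithm has ratio $\frac{5+\alpha}{3}$ under correct predictions (consistency) and $1+\frac1\alpha$ under arbitrary predictions (robustness), for $\alpha\in(0,1]$. They also show that deterministic consistency cannot be below $\frac32$. Thus a prediction that resolves the ski-rental decision at each server does not resolve the replication problem, because a copy also supplies other servers. Under uniform prices this effect costs a constant factor. We ask what it costs under general prices, and how much of that cost next-request predictions can remove.

Let $n$ be the number of servers, $\Delta$ the max/min ratio of the transfer prices, and $\psi$ the largest ratio between the prices of opposite transfers. Our contributions are as follows.
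\begin{enumerate}
\item We give a randomized algorithm, without predictions, that is $O(\sqrt{\min\{n,\gamma\}}\,\log^6(n\Delta))$-competitive on every network against an oblivious adversary (Theorem~\ref{thm:main}). It takes time quasi-polynomial in $n\Delta$ per request. In particular, with equal storage rates the ratio is polylogarithmic in $n\Delta$ on every directed network.
\item We give two deterministic polynomial-time algorithms. One is $(2n-1)$-competitive for all prices (Theorem~\ref{thm:credit}). The other is $O(\psi\log(2\Delta))$-competitive for all storage rates (Theorem~\ref{thm:ball}).
\item We prove a randomized lower bound of $\Omega(\min\{\sqrt n,\sqrt\gamma,\psi\})$ on networks with $\Delta\le n$ (Theorem~\ref{thm:lb}). This determines the worst-case ratio in all three parameters, up to a factor polylogarithmic in $n\Delta$.
\item We prove lower bounds on consistency that hold even with exact predictions of the next $L$ request times at every server, for any fixed $L$. The bound is $\Omega(\sqrt{\min\{n,\gamma,\psi\}})$ for randomized algorithms, again with $\Delta\le n$ (Theorem~\ref{thm:lbpred}). It is $\frac{n-2}{10}$ for deterministic algorithms, using exponentially spread prices and one server with free storage (Theorem~\ref{thm:lbdet}). Our algorithms without predictions match the first bound up to the polylogarithmic factor when $\psi\ge\min\{n,\gamma\}$, and the second up to a constant.
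\end{enumerate}

An offline strategy is a directed Steiner tree in a time-expanded graph~\cite{PRR,KK}. Reducing directed Steiner problems to shallow trees is a known technique, both offline~\cite{Zel,GLL} and online~\cite{NPS,CEKP}. We use it together with the online group Steiner algorithm of Alon \textit{et al.}~\cite{Alon}. These tools do not apply directly, because an online Steiner algorithm may buy any arc, whereas a replication algorithm cannot buy storage or transfers in the past. Our lower bounds show that this restriction costs a polynomial factor. Our main technical step shows that, at a loss of $\sqrt{\min\{n,\gamma\}}$ times a logarithm, an optimal strategy can be replaced by a tree of purchases, each of which can still be carried out at the moment it is first needed.

\section{Problem Definition}

A \emph{network} has a set $V$ of $n\ge2$ servers. A copy of the data object at server $x$ costs $\mu_x\ge0$ per time unit. A server $x$ with a copy can create one at $y\ne x$ by a transfer of price $d(x,y)>0$. We put $d(x,x)=0$. Transfers take no time and can be chained, so we assume that $d$ satisfies the triangle inequality. It need not be symmetric. Deletions are free. The network is known to the algorithm, and we write
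\[
\gamma=\frac{\max_x\mu_x}{\min_x\mu_x},\qquad
\psi=\max_{x\ne y}\frac{d(x,y)}{d(y,x)},\qquad
\Delta=\frac{\max_{x\ne y}d(x,y)}{\min_{x\ne y}d(x,y)}.
\]
Division by a zero rate gives $\infty$.

Request $r_i$ arises at server $u_i$ at time $t_i$, where $0<t_1<t_2<\cdots$. Server $u_i$ must have a copy at time $t_i$, possibly only for that instant. A strategy takes finitely many actions in bounded time and keeps at least one copy at all times. Its cost is the total storage and transfer cost up to the last request. The initial copy is at a server $o$ of least rate. Any other initial position changes our bounds only by an additive constant, since the copy can be moved to or from $o$ at time $0$.

An algorithm is $c$-competitive on a network if $\E[\ALG]\le c\cdot\OPT+b$ for every fixed request sequence, where $b$ does not depend on the sequence. Our upper bounds have $b=0$, and our lower bounds allow any $b$.

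An algorithm with \emph{$L$-request predictions} is told, at every moment and for every server, the times of the next $L$ requests at that server, or of all remaining ones if there are fewer. Its \emph{consistency} is its competitive ratio when the predictions are correct. Already for $L=1$, these predictions determine the binary predictions of~\cite{ZTL}.

In Sections~\ref{sec:design}--\ref{sec:det}, we scale all costs so that the transfer prices lie in $[1,\Delta]$. All our algorithms keep the copy at $o$ permanently. This costs at most $\OPT$, because every strategy pays at least $\mu_o$ per time unit.

\section{Algorithm Design}
\label{sec:design}

Consider a relay that costs $W$ to reach, is expensive to store at, and can cheaply supply many servers with low rates. An offline strategy visits the relay once and supplies the servers that will be needed. An online algorithm must either supply servers speculatively or return to the relay later. Supplying every server within price $W/\sqrt n$ costs at most $\sqrt n\,W$. An offline strategy of cost $W$ makes at most $\sqrt n$ dearer transfers, and returning for each of them also costs $O(\sqrt n\,W)$ in total. Our algorithm organizes these two kinds of purchase into a tree and lets a group Steiner algorithm choose among them. Put
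\[
k=\sqrt{\min\{n,\gamma\}},\qquad m=\lceil n\Delta\rceil,\qquad M=m^2,\qquad H=1+\lfloor\log_{3/2}M\rfloor .
\]

\subsection{Epochs}

The algorithm issues \emph{orders} of the form ``server $y$ keeps its copy through time $E$''. Except while a request is being processed, a copy outside $o$ is deleted as soon as no order requires it.

A request at $u\ne o$ at time $t$ is \emph{primary} if there is no primary request at $u$ in $[t-1/\mu_u,t)$. After serving a primary request, we order $u$ to keep its copy through time $t+1/\mu_u$, at cost at most $1$. All other requests are then served locally. We cut the primary requests into consecutive \emph{epochs} of $m$ requests, the last of which may be shorter. Each epoch is handled by a fresh run of the procedure below, and orders from earlier epochs stay in force. Within an epoch, we renumber the primary requests as $r_1,r_2,\dots$.

\subsection{The Plan Tree}

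The \emph{plan tree} $\mathcal T$ depends only on the network. Its nodes are \emph{seeds}, \emph{batches} and \emph{deliveries}, and each has a price. Each seed $a$ also has a \emph{region} $R(a)\subseteq V$.
\begin{itemize}
\item The root is a seed with region $\{o\}$ and price $0$.
\item A seed $a$ with fewer than $H$ batches above it has a child batch $(f,j,W)$ for every \emph{feeder} $f\in R(a)$, \emph{index} $j\in\{1,\dots,m\}$ and \emph{budget} $W\in\{\frac1M,\frac2M,\dots,M\}$. The \emph{radius} of the batch is $\rho=W/k$ if $n\le\gamma$, and $\rho=0$ otherwise. Its price is $2n\rho$, which is at most $2kW$.
\item A batch $(f,j,W)$ has a child seed $(z,B)$ for every \emph{center} $z$ with $d(f,z)\le W$ and every $B\in\{2W,kW\}$. The seed has price $W+B$ and region $\{y:d(z,y)\le\rho\}$.
\item Every seed $a$ has a child delivery $(f,u,i)$ for every feeder $f\in R(a)$, server $u$ and $i\in\{1,\dots,m\}$. A delivery is a leaf of price $d(f,u)$.
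\end{itemize}
The tree has depth at most $2H+1$ and degree $m^{O(1)}$, so it has $N=m^{O(\log m)}$ nodes.

Each seed $a$ assigns an \emph{expiration time} $e_a(y)$ to each $y\in R(a)$. The root assigns $\infty$ to $o$. Let $a=(z,B)$ be a child of the batch $(f,j,W)$, and let $a'$ be the parent of this batch. We define a nominal expiration time $\bar e_a(y)$ and truncate it at the expiration of the feeder:
\begin{equation}
\bar e_a(y)=\begin{cases}t_j+B/\mu_y&\text{if }y=z,\\ t_j+\rho/\mu_y&\text{if }y\ne z,\end{cases}
\qquad\qquad e_a(y)=\min\{\bar e_a(y),\,e_{a'}(f)\}.
\label{eq:exp}
\end{equation}
Because of the truncation, the feeder is available for as long as the seed is of any use. This is what allows a seed to be set up after time $t_j$.

The \emph{group} $G_i$ of request $r_i$ consists of the deliveries $(f,u_i,i)$ such that all batches above the delivery have index at most $i$, and its parent seed $a$ satisfies $e_a(f)\ge t_i$. The group can be computed when $r_i$ arises. It is nonempty, since it contains a child of the root.

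\subsection{The Algorithm}

We use the following result, regarding the price of a node as the cost of the edge to its parent.

\begin{Fact}[Alon \textit{et al.}~\cite{Alon}]
\label{fact:gst}
Let a rooted tree with $N$ nodes and nonnegative edge costs be given. There is a randomized polynomial-time online algorithm that receives groups of nodes one at a time and maintains a growing subtree containing the root and a node of each group received. On every fixed sequence of at most $m$ groups, $m\ge 2$, its expected cost is $O(\log^2N\log m)$ times the least cost of such a subtree.
\end{Fact}

Algorithm~\ref{alg:main} simulates this algorithm on $\mathcal T$ and carries out a purchased seed when a request first uses it.

\begin{algorithm}[ht]
\caption{Replication within an Epoch}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{initialize:} only the root of $\mathcal T$ is active;
\For{each primary request $r_i$}
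\State give $G_i$ to the group Steiner algorithm, and choose a delivery $(f^*,u_i,i)\in G_i$ in its subtree;
\For{each inactive seed $a=(z,B)$ above this delivery, from the top down}
\State transfer the object to $z$ from the feeder of the parent batch of $a$;
\For{each $y\in R(a)$ with $e_a(y)\ge t_i$}
\State if $y$ has no copy, transfer the object from $z$ to $y$;
\State order $y$ to keep its copy through time $e_a(y)$;
\EndFor
\State declare $a$ active;
\EndFor
\State serve $r_i$ from $f^*$;
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Preliminaries for Analysis}

\subsection{Allocation of Online Cost}

\begin{Proposition}
\label{prop:online}
The source of every transfer in Algorithm~\ref{alg:main} has a copy. The total cost of the transfers and orders is at most the price of the subtree bought in $\mathcal T$.
\end{Proposition}
\begin{proof}
We maintain the invariant that, for each active seed $a$ and each $y\in R(a)$, server $y$ has a copy from the activation of $a$ through time $e_a(y)$. Let $a_0,\dots,a_p$ be the seeds on the path from the root to the delivery chosen for $r_i$. Let $f_l$ be the feeder of the child of $a_l$ on this path. By~\eqref{eq:exp} and the definition of $G_i$,
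\[
e_{a_0}(f_0)\ge e_{a_1}(f_1)\ge\dots\ge e_{a_p}(f_p)\ge t_i .
\]
So $f_l$ has a copy at time $t_i$ once $a_l$ is active. The activations and the final transfer can therefore be carried out in order, and they preserve the invariant.

A seed $(z,B)$ under a batch $(f,j,W)$ is activated at most once, and not before $t_j$. The transfer to $z$ costs at most $W$, and the order at $z$ costs at most $B$. We allocate both to the seed.

Now fix a batch and a server $y$. All seeds of the batch whose regions contain $y$ as a non-center assign it the same expiration time. Together, they thus cause at most one transfer to $y$, of price at most $\rho$, and storage only within $[t_j,t_j+\rho/\mu_y]$. Summed over $y$, these costs are at most the price $2n\rho$ of the batch. Finally, each delivery is used by at most one request and pays for its last transfer.
\end{proof}

\subsection{Characteristics of an Optimal Strategy}

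The \emph{time-expanded graph} of a sequence $r_1,\dots,r_q$ has a vertex $v=(x,i)$ for each server $x$ and each \emph{layer} $i\in\{1,\dots,q\}$. We write $s[v]=x$, $t(v)=t_i$ and $\mu(v)=\mu_x$. There are transfer arcs $(x,i)\to(y,i)$ of weight $d(x,y)$. For $x\ne o$, there are storage arcs $(x,i)\to(x,i+1)$ of weight $\mu_x(t_{i+1}-t_i)$. The vertices $(o,i)$ are \emph{sources} and the vertices $(u_i,i)$ are \emph{terminals}. We write $w(\cdot)$ for total weight. If all storage arcs of a path from $v$ to $v'$ have rate at least $\mu$, then
\begin{equation}
w(\text{path})\ \ge\ d(s[v],s[v'])+\mu\cdot(t(v')-t(v)).
\label{eq:path}
\end{equation}

An \emph{optimal forest} is an inclusion-minimal set of arcs of least weight in which every terminal is reachable from a source. It consists of vertex-disjoint arborescences rooted at sources, and its weight is at most $q\Delta$. The next two propositions are proved in the appendix.

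\begin{Proposition}
\label{prop:forest}
Suppose that a strategy has copies at a set $S$ of servers at some time before $t_1$, and from then on serves $r_1,\dots,r_q$ at cost $C$. Then an optimal forest $F$ of these requests satisfies $w(F)\le C+|S\setminus\{o\}|\cdot\Delta$.
\end{Proposition}

\begin{Proposition}
\label{prop:epochs}
The number of primary requests is at most $\OPT$. The optimal forests of the epochs have total weight at most $2\cdot\OPT$.
\end{Proposition}

\section{Division Approach for Analysis}
\label{sec:division}

Fix an epoch with optimal forest $F$. It has at most $nm\le M$ arcs, and $1\le w(F)\le m\Delta\le M$. We shall construct a subtree of $\mathcal T$ of price $O(kH)\cdot w(F)$ that meets every group. We need two elementary facts about trees, also proved in the appendix. A vertex counts as its own ancestor.

\begin{Lemma}
\label{lem:trees}
Let $P$ be an arborescence with nonnegative arc weights.
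\begin{enumerate}
\item[(a)] If $P$ has $p\ge2$ arcs, they can be partitioned into two arborescences with at most $2p/3$ arcs each.
\item[(b)] For every $\sigma>0$, one can mark the root and at most $w(P)/\sigma$ other vertices so that the path to each vertex from its nearest marked ancestor has weight at most $\sigma$.
\end{enumerate}
\end{Lemma}

We divide $F$ recursively into \emph{pieces}. The arborescences of $F$ form generation $1$. Each piece with at least two arcs is split by Lemma~\ref{lem:trees}(a) into two children in the next generation. There are at most $H$ generations and at most $2M$ pieces, and the pieces of one generation are arc-disjoint.

\subsection{Covering One Piece}

The key lemma shows that $O(k)$ seeds suffice to keep, for every vertex $v$ of a piece, a copy at some server upstream of $v$ until time $t(v)$. Regions, prices and nominal expiration times do not depend on the feeder, so we leave the feeder unspecified for now.

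\begin{Lemma}
\label{lem:piece}
Let $Q$ be a piece with its root in layer $j$, and let $W\ge w(Q)$ be a budget. For a batch with index $j$ and budget $W$, there is a set $A(Q)$ of seeds, centered at servers of vertices of $Q$, such that:
\begin{enumerate}
\item[(a)] the batch and the seeds have total price at most $22kW$;
\item[(b)] every vertex $v$ of $Q$ has an ancestor $c$ in $Q$ such that $s[c]\in R(a)$ and $\bar e_a(s[c])\ge t(v)$ for some $a\in A(Q)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{lem:trees}(b) with $\sigma=W/(2k)$. At most $2k+1\le3k$ vertices are marked. For each marked vertex $z$, let $c_z$ be a vertex of least rate on the path from $\rt(Q)$ to $z$. Let $A(Q)$ consist of
\[
(s[z],2W)\ \text{ and }\ (s[c_z],2W)\ \text{ for each marked }z,\qquad\text{together with}\qquad (s[\rt(Q)],kW).
\]
The total price is at most $2kW+6k\cdot3W+(k+1)W\le22kW$, which proves (a).

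For (b), fix $v$ and let $\tau=t(v)-t_j$.

\medskip\noindent\textbf{Case A: some ancestor $c$ of $v$ in $Q$ satisfies $\mu(c)\tau\le W/k$.}
Suppose first that $n\le\gamma$, so that $\rho=W/k$. Let $z$ be the nearest marked ancestor of $c$. By~\eqref{eq:path}, $d(s[z],s[c])\le\sigma\le\rho$. So $s[c]$ lies in the region of the seed $(s[z],2W)$, and its nominal expiration time is at least $t_j+\rho/\mu(c)\ge t(v)$.

If instead $\gamma<n$, then $\gamma=k^2$ and $\mu(\rt(Q))\,\tau\le\gamma\mu(c)\tau\le kW$. In this case the ancestor $\rt(Q)$ and the seed $(s[\rt(Q)],kW)$ satisfy (b).

\medskip\noindent\textbf{Case B: every ancestor $c$ of $v$ in $Q$ satisfies $\mu(c)\tau>W/k$.}
Then $\tau>0$. Let $z$ be the nearest marked ancestor of $v$. Applying~\eqref{eq:path} to the path from $z$ to $v$ gives
\[
\frac{W}{2k}\ \ge\ \frac{W}{k\tau}\,(t(v)-t(z)).
\]
Hence $t(z)-t_j\ge\tau/2$. Applying~\eqref{eq:path} to the path from $\rt(Q)$ to $z$ now gives $W\ge\mu(c_z)\tau/2$. So $t_j+2W/\mu(c_z)\ge t(v)$, and the ancestor $c_z$ and the seed $(s[c_z],2W)$ satisfy (b).
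\end{proof}

\subsection{Linking the Pieces}

We next choose a feeder for each piece. The truncation in~\eqref{eq:exp} may shorten the copies promised by Lemma~\ref{lem:piece}. We show that if the upstream feeder that expires last is chosen, then every vertex lost to truncation is already covered by a seed of a larger piece.

\begin{Lemma}
\label{lem:link}
There is a subtree of $\mathcal T$ that contains the root, meets every group of the epoch, and has price at most $67kH\cdot w(F)$.
\end{Lemma}
\begin{proof}
For a piece $Q$, let $Q^+$ be its parent, or $Q$ itself in generation $1$. Let $W_Q$ be the least budget that is at least $w(Q^+)$, and let $j_Q$ be the layer of $\rt(Q)$. The sum of $w(Q^+)$ is $w(F)$ over generation $1$ and at most $2w(F)$ over each later generation. Rounding up to budgets adds at most $2M\cdot\frac1M\le2w(F)$. Thus
\begin{equation}
\sum_QW_Q\le(2H+1)\,w(F).
\label{eq:budgets}
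\end{equation}

From the top down, we select for each piece $Q$ a batch of $\mathcal T$ with index $j_Q$ and budget $W_Q$, together with its children $A(Q)$ given by Lemma~\ref{lem:piece}. Let $A^*(Q)$ be the set of seeds selected for $Q$ and for the pieces containing $Q$. The batch of a piece of generation $1$ will be a child of the root. Otherwise it will be a child of a seed in $A^*(Q^+)$. Consequently, if $Q$ is of generation $g$, each seed of $A^*(Q)$ has at most $g$ batches above it, all with index at most $j_Q$. In particular, the depth limit of $\mathcal T$ is respected. We maintain the following property.
\begin{quote}
$(\ast)$ Every vertex $v$ of $Q$ has an ancestor $c$ \emph{in $Q$} such that $s[c]\in R(a)$ and $e_a(s[c])\ge t(v)$ for some $a\in A^*(Q)$.
\end{quote}

If $Q$ is of generation $1$, we select the child $(o,j_Q,W_Q)$ of the root. By~\eqref{eq:path}, all servers of $Q$ are within price $W_Q$ of $o$, so the seeds $A(Q)$ are children of this batch. No truncation occurs, and $(\ast)$ follows from Lemma~\ref{lem:piece}.

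Now let $Q$ have parent $P$. Consider the pairs $(a,c)$ in which $a\in A^*(P)$, the vertex $c$ is an ancestor of $\rt(Q)$ in $P$, and $s[c]\in R(a)$. Such a pair exists by $(\ast)$ for $P$. Choose a pair $(\hat a,\hat c)$ that maximizes $e_a(s[c])$, and call the maximum $E$. We select the child $(s[\hat c],j_Q,W_Q)$ of $\hat a$. Every vertex of $Q$ is reachable from $\hat c$ within $P$, and $w(P)\le W_Q$. So the seeds $A(Q)$ are children of this batch, and their expiration times are truncated at $E$.

To check $(\ast)$, let $v$ be a vertex of $Q$. If $t(v)\le E$, the pair provided by Lemma~\ref{lem:piece} remains valid after truncation. If $t(v)>E$, take the pair $(a,c)$ that $(\ast)$ for $P$ provides for $v$. Since $e_a(s[c])\ge t(v)>E$, the vertex $c$ is not an ancestor of $\rt(Q)$. It therefore lies on the path from $\rt(Q)$ to $v$, which belongs to $Q$. This proves $(\ast)$ for $Q$.

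Finally, consider a request $r_i$. Since $u_i\ne o$, the terminal $v=(u_i,i)$ is the head of an arc of $F$, and this arc is a piece $Q$. Take $(a,c)$ from $(\ast)$ and select the delivery $(s[c],u_i,i)$ below $a$. It belongs to $G_i$, because $j_Q\le i$ and $e_a(s[c])\ge t_i$. Its price is at most $w(Q)$, and different requests use different arcs.

The selected nodes and the root form a subtree. By Lemma~\ref{lem:piece} and~\eqref{eq:budgets}, its price is at most $22k(2H+1)w(F)+w(F)\le67kH\cdot w(F)$.
\end{proof}

\section{Competitive Analysis}

\begin{Theorem}
\label{thm:main}
On every network, the algorithm of Section~\ref{sec:design} is $O\big(\sqrt{\min\{n,\gamma\}}\,\log^6(n\Delta)\big)$-competitive against an oblivious adversary. It takes time $(n\Delta)^{O(\log(n\Delta))}$ per request.
\end{Theorem}
\begin{proof}
The epochs and groups depend on the requests only, and not on the random choices. So Fact~\ref{fact:gst} applies to each epoch, with ratio $O(\log^2N\log m)=O(\log^5m)$. By Proposition~\ref{prop:online} and Lemma~\ref{lem:link}, an epoch with optimal forest $F$ has expected cost $O(k\log^6m)\cdot w(F)$. By Proposition~\ref{prop:epochs}, these costs sum to $O(k\log^6m)\cdot\OPT$. The copy at $o$ and the orders that follow primary requests add at most $2\cdot\OPT$. The time per request is polynomial in $N$.
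\end{proof}

The running time can be reduced at some loss in the ratio. Fix $\epsilon\in(0,1)$, and form the children of a piece by $\lceil\epsilon\log_2m\rceil$ rounds of splitting instead of one. A piece then has at most $2m^\epsilon$ children, and $H=O(1/\epsilon)$ generations suffice. The right side of~\eqref{eq:budgets} becomes $O(m^\epsilon H)\,w(F)$, and the rest of the proof is unchanged. This gives ratio $O(\epsilon^{-3}k\,m^\epsilon\log^3m)$ in time $m^{O(1/\epsilon)}$ per request.

\section{Deterministic Algorithms}
\label{sec:det}

The algorithms of this section use no epochs. Here $F$ is an optimal forest of the whole request sequence, so $w(F)\le\OPT$ by Proposition~\ref{prop:forest}.

\subsection{A Ratio Independent of the Prices}

Each server $x\ne o$ has a \emph{credit} $b_x$, initially $0$. A positive credit decreases at rate $\mu_x$, whether or not $x$ has a copy. When the credit reaches $0$, any copy at $x$ is deleted. A path $o=x_0,x_1,\dots,x_p$ of distinct servers is \emph{affordable} if $d(x_{l-1},x_l)\le b_{x_l}$ for all $l\ge1$.

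When $r_j$ arises, the algorithm raises \emph{all} credits by the least common amount, possibly $0$, for which there is an affordable path to $u_j$. This is a bottleneck path computation. It then follows such a path, and transfers the object to each server on it that has no copy.

\begin{Theorem}
\label{thm:credit}
This algorithm is $(2n-1)$-competitive on every network.
\end{Theorem}
\begin{proof}
Let $Y_j$ be the sum of the raises at $r_1,\dots,r_j$. Let $Z_j$ be the weight of the arcs of $F$ whose heads lie in layers $1,\dots,j$, and put $Y_0=Z_0=0$. We prove $Y_j\le Z_j$ by induction on $j$. Immediately after the raise at $r_j$, we have
\begin{equation}
b_x\ \ge\ Y_j-Y_{i-1}-\mu_x(t_j-t_i)\qquad\text{for all }x\ne o\text{ and }1\le i\le j.
\label{eq:credit}
\end{equation}

Consider the path of $F$ from a source to $(u_j,j)$. Let $x_0=o$, and let $v_0$ be the last vertex of the path with server $o$. While $v_{l-1}$ is not the terminal, let $x_l$ be a server of least rate among the vertices after $v_{l-1}$, and let $v_l$ be the last vertex with server $x_l$. This yields distinct servers $x_0,\dots,x_p=u_j$.

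Fix $l\ge1$, and let $i$ be the layer of $v_{l-1}$. The arc leaving $v_{l-1}$ is a transfer arc, so all storage arcs after $v_{l-1}$ have rate at least $\mu_{x_l}$. This part of the path visits $x_l$ and lies in layers $i,\dots,j$. Hence
\[
Z_j-Z_{i-1}\ \ge\ d(x_{l-1},x_l)+\mu_{x_l}(t_j-t_i).
\]
By induction, $Y_{i-1}\le Z_{i-1}$ and $Y_{j-1}\le Z_j$. By~\eqref{eq:credit}, a raise of $Z_j-Y_{j-1}$ would thus give $b_{x_l}\ge d(x_{l-1},x_l)$ for every $l$. The algorithm uses the least sufficient raise, so $Y_j\le Z_j$.

The total raise $Y$ is therefore at most $\OPT$. A server $x\ne o$ stores a copy only while its credit decreases at rate $\mu_x$, so its storage cost is at most $Y$. A transfer to $x$ costs at most the amount raised since $b_x$ was last $0$, and $b_x$ returns to $0$ between any two transfers to $x$. So the transfers to $x$ also cost at most $Y$. Including the copy at $o$, the total is at most $2(n-1)Y+\OPT\le(2n-1)\OPT$.
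\end{proof}

\subsection{Bounded Asymmetry}

The next algorithm adapts the ball-packing idea of Bar-Yehuda \textit{et al.}~\cite{BKKR} to distinct rates. Let $D(x,y)=\max\{d(x,y),d(y,x)\}$. This is a metric with $d\le D\le\psi d$. The \emph{scales} are the powers of two from $\frac18$ up to the first one that is at least $\Delta$. The algorithm keeps copies under \emph{leases}, each of which has a scale. Server $o$ has a permanent lease of every scale.

For a request at $u$ at time $t$, set $f=o$ and go through the scales $\rho$ in decreasing order.
\begin{itemize}
\item If some server $y$ with $D(u,y)\le4\rho$ has an unexpired lease of scale $\rho$, set $f=y$.
\item Otherwise, choose a server $y$ of least rate with $D(u,y)\le2\rho$. Transfer the object from $f$ to $y$, open a lease of scale $\rho$ at $y$ through time $t+\rho/\mu_y$, and set $f=y$.
\end{itemize}
At the end $D(u,f)\le\frac12$, so $f=u$ and the request is served.

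\begin{Theorem}
\label{thm:ball}
This algorithm is $O(\psi\log(2\Delta))$-competitive on every network.
\end{Theorem}
\begin{proof}
When scale $\rho$ is reached, $D(f,u)\le8\rho$. So a new lease of this scale costs at most $11\rho$, including its transfer.

Regard each arc of $F$ as a segment whose length is its weight, with $D$ in place of $d$ for transfer arcs. The total length is at most $\psi\cdot\OPT$. If $r_i$ opens a lease of scale $\rho$, then $D(o,u_i)>4\rho$, so the path of $F$ to its terminal is longer than $\rho$. Call the final portion of length $\rho$ the \emph{tail} of $r_i$.

Suppose that $r_i$ and $r_j$, $i<j$, both open leases of scale $\rho$, and that their tails share part of an arc. Let $v$ be the head of that arc, and let $y$ be the server leased for $r_i$. The paths from $v$ to both terminals have length at most $\rho$. So every server on the path from $v$ to $(u_j,j)$ is within $D$-distance $2\rho$ of $u_i$, and has rate at least $\mu_y$. Since $t(v)\le t_i$, we get $\mu_y(t_j-t_i)\le\rho$ and $D(u_j,y)\le4\rho$. Then $r_j$ would not have opened a lease, a contradiction.

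Thus at most $\psi\cdot\OPT/\rho$ leases of scale $\rho$ are opened, at total cost at most $11\psi\cdot\OPT$. There are $O(\log(2\Delta))$ scales, and the copy at $o$ adds at most $\OPT$.
\end{proof}

\section{Lower Bound of Competitiveness}

In this section and the next, $k\ge2$ is an integer parameter.

\begin{Theorem}
\label{thm:lb}
There is a network with $n=k^2+2$, $\gamma=k^2$ and $\psi=\Delta=k$ on which every randomized algorithm without predictions has competitive ratio at least $k/8$.
\end{Theorem}
\begin{proof}
The servers are $o$, a relay $x$, and stores $y_{s,i}$ for $1\le s,i\le k$. The relay has rate $k^2$, and all other servers have rate $1$. Each transfer from $x$ to a store has price $1$, and every other transfer has price $k$.

Time is divided into rounds of length $1$, and each round into $k$ slots of length $1/k$. Slots include their right endpoints, and time $0$ belongs to the first slot. At the end $\theta$ of slot $s$ of a round, a request arises at $y_{s,I}$. The index $I\in\{1,\dots,k\}$ is uniform and is drawn independently for each slot of each round.

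At the start of a round, an offline strategy supplies the $k$ requested stores through $x$, and keeps them and $o$ during the round. It pays at most $3k+1\le4k$ per round.

Consider a slot, and let $S$ be the set of stores among $y_{s,1},\dots,y_{s,k}$ at which the online algorithm has a copy immediately before $\theta$. If $y_{s,I}\notin S$, the algorithm pays at least $k$ in the slot: either it makes a transfer of price $k$, or it keeps a copy at $x$ throughout the slot. Since $I$ is independent of $S$,
\begin{equation}
\E[\ALG]\ \ge\ \sum_{\text{slots}}\big(k-\E|S|\big).
\label{eq:lb1}
\end{equation}
On the other hand, each store in $S$ either receives a transfer during $[\theta-1,\theta)$ or has a copy throughout this interval. Either costs at least $1$, and these intervals are disjoint for a given store. Hence
\begin{equation}
\E[\ALG]\ \ge\ \sum_{\text{slots}}\E|S|.
\label{eq:lb2}
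\end{equation}
Adding~\eqref{eq:lb1} and~\eqref{eq:lb2} shows that the expected online cost is at least $k^2/2$ per round. For every number of rounds, some fixed sequence attains this bound. The theorem follows as the number of rounds grows.
\end{proof}

\section{Lower Bounds of Consistency}

Next-request predictions would reveal the needed stores in the instance above. To hide them, we move the demand to separate clients and precede it with cheap \emph{probe} requests at all candidates. Asymmetry ensures that the data delivered to a probe cannot cheaply flow back to a store.

\subsection{Randomized Algorithms}

\begin{Theorem}
\label{thm:lbpred}
There is a network with $n=2k^2+3$, $\gamma=k^2$ and $\psi\le\Delta\le k^2$ on which, for every $L\ge1$, every randomized algorithm with $L$-request predictions has consistency at least $k/22$.
\end{Theorem}
\begin{proof}
To the servers of Theorem~\ref{thm:lb}, add a hub $h$ and clients $z_{s,i}$ for $1\le s,i\le k$, all of rate $k^2$. The links $x\to y_{s,i}$ and $o\to h$ have price $1$. The links $y_{s,i}\to z_{s,i}$ and $h\to z_{s,i}$ have price $1/k$. Every other ordered pair is joined by a link of price $k$. Let $d$ be the shortest-path distance, and regard each transfer as a chain of links. All transfer prices lie in $[1/k,k]$.

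A round now has length $3$ and consists of $k$ slots of length $3/k$. Let $\theta$ be the time $1/k$ after the start of slot $s$. Each of the clients $z_{s,1},\dots,z_{s,k}$ receives $L$ probes, at fixed distinct times in $(\theta,\theta+k^{-3}]$. Then, for a fresh uniform index $I$, client $z_{s,I}$ receives a \emph{burst} of $k$ requests, at times $\theta+k^{-3}+l/k^2$ for $l=1,\dots,k$.

An offline strategy supplies the $k$ stores $y_{s,I}$ through $x$ at the start of the round, and keeps them and $o$. This costs $5k+3$. In each slot, it supplies the $k$ probed clients through $h$ at cost $2$, keeps them during the probes at cost $k\cdot k^2\cdot k^{-3}=1$, and serves the burst from $y_{s,I}$ at cost $1$. The total is $9k+3\le11k$ per round.

Define $S$ as before, immediately before $\theta$. Until then, the predictions for $z_{s,1},\dots,z_{s,k}$ do not reach beyond the probes of this slot, and the requests at other servers do not depend on $I$. So $I$ is independent of $S$.

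We claim that the slot costs at least $k$ if $y_{s,I}\notin S$. Suppose that it costs less. Then no link of price $k$ is used, so $x$ receives no transfer in the slot. Also, $x$ has no copy immediately before $\theta$, since keeping one from the start of the slot costs $k$. Hence neither $x$ nor $y_{s,I}$ has a copy in the rest of the slot. Consider the interval $(t-1/k^2,t]$ ending at a request of the burst. If the link $o\to h$ is used in it, the algorithm pays $1$. Otherwise no data enters $\{h,z_{s,I}\}$ in the interval, so this pair has a copy throughout, which also costs at least $1$. The $k$ intervals together cost at least $k$, a contradiction.

Thus~\eqref{eq:lb1} holds. So does~\eqref{eq:lb2}, with the intervals $[\theta-3,\theta)$. The expected online cost is again at least $k^2/2$ per round, and the theorem follows.
\end{proof}

\begin{Corollary}
\label{cor:main}
Consider the class of networks whose parameters are at most given values $n,\gamma,\psi,\Delta$, where $\Delta\ge n$. Let $\kappa=\min\{\sqrt n,\sqrt\gamma,\psi\}$. The best randomized competitive ratio that can be guaranteed on this class is $\Omega(\kappa)$ and $O(\kappa\log^6(n\Delta))$. For every $L$, the best consistency with $L$-request predictions is $\Omega(\sqrt{\min\{n,\gamma,\psi\}})$, which is $\Omega(\kappa)$ if $\psi\ge\min\{n,\gamma\}$.
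\end{Corollary}
\begin{proof}
For the upper bound, use the better of Theorems~\ref{thm:main} and~\ref{thm:ball}. For the lower bounds, take the largest $k$ for which the stated parameters of Theorem~\ref{thm:lb} or~\ref{thm:lbpred} fit the class. If there is no such $k\ge2$, the claimed bound is a constant and holds trivially.
\end{proof}

\subsection{Deterministic Algorithms}

The last construction combines probes with an adversary modeled on Meyerson's lower bound for the parking permit problem~\cite{Mey}.

\begin{Theorem}
\label{thm:lbdet}
For all $n\ge3$ and $L\ge1$, there is a network with $n$ servers, $\mu_o=0$ and $\Delta=2^{O(n)}L$ on which every deterministic algorithm with $L$-request predictions has consistency at least $(n-2)/10$.
\end{Theorem}
\begin{proof}
Let $K=n-2$ and $J=KL2^K$. The servers are $o$ of rate $0$, stores $y_1,\dots,y_K$, where $y_i$ has rate $2^{-i}$, and a client $z$ of rate $2$. Every transfer to $y_i$ has price $2^i$, and every transfer to $o$ has price $1$. Further, $d(o,z)=1/J$ and $d(y_i,z)=1/(KJ)$. The triangle inequality holds.

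Day $j$ is the interval $[j,j+1)$. On each day $j\ge1$, the client receives $L$ probes at fixed times in $(j,j+\frac14)$. On a \emph{busy} day, it also receives a burst at times $j+\frac14+\frac{l}{2J}$ for $l=1,\dots,J$. Call the algorithm \emph{bare} when no store has a copy. The adversary makes day $j$ busy exactly if the algorithm was bare at some moment of day $j-1$. The initial state counts, so day $1$ is busy. Before time $j$, correct predictions do not reach beyond the probes of day $j$. So the sequence is well defined, and we may end it after those probes without changing the algorithm's behavior before time $j$.

If there are finitely many busy days, the algorithm eventually pays at least $2^{-K}$ per day. Serving the probes from $o$ costs $L/J=2^{-K}/K$ per day, so the ratio is at least $K$.

Otherwise, consider consecutive busy days $j$ and $j+\ell$. Fix a bare moment of day $j-1$. Let $a$ be the largest index of a store that receives a transfer after this moment and before time $j+\ell$, with $a=0$ if there is none. We claim that on days $j-1,\dots,j+\ell-1$ the algorithm pays at least
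\[
A=2^a+2^{-a}(\ell-1).
\]
If $a\ge1$, it pays $2^a$ for a transfer. It is also never bare on days $j,\dots,j+\ell-2$, when all its stores have index at most $a$. If $a=0$, it is bare throughout day $j$, so $\ell=1$ and $A=1$. Each burst request then costs at least $1/J$, by a transfer from $o$ or by storage at $z$ over the preceding $1/(2J)$ time units. This proves the claim. Each day lies in at most two of these ranges, so $\sum A\le2\cdot\ALG$.

We compare with $K$ offline strategies, all of which keep $o$ and serve the probes from it. Strategy $i$ has a copy at $y_i$ on each busy day $j$ and serves the burst from it. If $i\ge a$, it keeps this copy until time $j+\ell$. Otherwise it deletes the copy at the end of day $j$ and fetches it again at time $j+\ell$. Summed over the $K$ strategies, the cost of this stretch is at most
\[
\underbrace{1}_{\text{bursts}}+\underbrace{2^{-K}\ell}_{\text{probes}}+\sum_{1\le i<a}(2^{-i}+2^i)+\sum_{i\ge a}2^{-i}\ell
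\ \le\ 1+2^a+3\cdot2^{-a}\ell\ \le\ 5A,
\]
since $A\ge2^a\ge1$ and $A\ge2^{-a}\ell$. Ending the sequence after the probes of a busy day, we get $K\cdot\OPT\le10\cdot\ALG+C$, where $C$ depends only on the network. The online cost is unbounded as this day grows, so the ratio is at least $K/10$.
\end{proof}

\section{Concluding Remarks}

With polynomially bounded transfer prices, replication has a polylogarithmic competitive ratio if the storage rates are equal or if the transfer prices are symmetric. When both assumptions are dropped, the worst-case randomized ratio is $\sqrt n$ up to polylogarithmic factors, and next-request predictions do not change this. The lower bounds suggest that useful predictions for such networks should describe the volume of future demand, since a fixed number of arrival times can be masked by cheap requests.

Several questions remain open. Our randomized upper bound depends on $\log\Delta$, so for completely unrestricted prices we only place the randomized ratio between $\Omega(\sqrt n)$ and $2n-1$. The same range remains for deterministic algorithms when $\Delta$ is polynomial in $n$. When $\psi<\min\{n,\gamma\}$, Corollary~\ref{cor:main} leaves room for predictions to improve the ratio polynomially, though not below $\Omega(\sqrt\psi)$. Finally, we do not know whether the ratio of Theorem~\ref{thm:main} can be achieved in polynomial time.

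\begin{thebibliography}{99}
\bibitem{Alon} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. \emph{ACM Transactions on Algorithms}, 2(4), 2006.
\bibitem{BKKR} R. Bar-Yehuda, E. Kantor, S. Kutten, and D. Rawitz. Growing half-balls: Minimizing storage and communication costs in CDNs. In \emph{ICALP}, 2012.
\bibitem{CEKP} D. Chakrabarty, A. Ene, R. Krishnaswamy, and D. Panigrahi. Online buy-at-bulk network design. In \emph{FOCS}, 2015. arXiv:1509.03212.
\bibitem{GLL} F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. In \emph{STOC}, 2019.
\bibitem{KK} E. Kantor and S. Kutten. Optimal competitiveness for symmetric rectilinear Steiner arborescence and related problems. arXiv:1307.3080, 2013.
\bibitem{Sky} S. Liu, X. Mo, M. Hershcovitch, et al. SkyStore: Cost-optimized object storage across regions and clouds. arXiv:2502.20818, 2025.
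\bibitem{MTB} Y. Mansouri, A. N. Toosi, and R. Buyya. Cost optimization for dynamic replication and migration of data in cloud data centers. \emph{IEEE Transactions on Cloud Computing}, 7(3), 2019.
\bibitem{Mey} A. Meyerson. The parking permit problem. In \emph{FOCS}, 2005.
\bibitem{NPS} J. Naor, D. Panigrahi, and M. Singh. Online node-weighted Steiner tree and related problems. In \emph{FOCS}, 2011.
\bibitem{PRR} C. H. Papadimitriou, S. Ramanathan, and P. V. Rangan. Optimal information delivery. In \emph{ISAAC}, 1995.
\bibitem{Vee} B. Veeravalli. Network caching strategies for a shared data distribution for a predefined service demand sequence. \emph{IEEE Transactions on Knowledge and Data Engineering}, 15(6), 2003.
\bibitem{Wang} Y. Wang, S. He, X. Fan, C. Xu, and X.-H. Sun. On cost-driven collaborative data caching: A new model approach. \emph{IEEE Transactions on Parallel and Distributed Systems}, 30(3), 2019.
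\bibitem{Zel} A. Zelikovsky. A series of approximation algorithms for the acyclic directed Steiner tree problem. \emph{Algorithmica}, 18(1), 1997.
\bibitem{ZTL} T. Zuo, X. Tang, and B. S. Lee. Cost-driven data replication with predictions. arXiv:2404.16489, 2024.
\bibitem{ZTLrand} T. Zuo, X. Tang, and B. S. Lee. A randomized caching algorithm for distributed data access. In \emph{INFOCOM}, 2024.
\bibitem{ZTLC} T. Zuo, X. Tang, B. S. Lee, and J. Cai. On competitiveness of dynamic replication for distributed data access. arXiv:2510.24098, 2025.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:forest}}
\begin{proof}
For $1\le i<q$, consider the instants of $(t_i,t_{i+1})$ at which the strategy takes no action. Choose one, $\theta_i$, at which its total storage rate is least, and let $S_i$ be the set of servers with copies then. Let $\theta_0$ be the start of the strategy, and let $\theta_q$ be its end after serving $r_q$.

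Take the arcs $(o,1)\to(x,1)$ for $x\in S\setminus\{o\}$, and the storage arcs $(x,i)\to(x,i+1)$ for $x\in S_i\setminus\{o\}$. For every transfer made between $\theta_{i-1}$ and $\theta_i$, take the corresponding arc in layer $i$. By induction over the actions, $(x,i)$ is reachable from a source whenever $x$ has a copy at some moment between $\theta_{i-1}$ and $\theta_i$. In particular, all terminals are reachable. By the choice of the $\theta_i$, the storage arcs weigh no more than the storage cost of the strategy. The total weight is thus at most $C+|S\setminus\{o\}|\cdot\Delta$.
\end{proof}

\section{Proof of Proposition \ref{prop:epochs}}
\begin{proof}
Let $q$ be the number of primary requests, and fix an optimal strategy. It makes a transfer to $u$ no later than the first primary request at $u$. For consecutive primary requests at $u$ at times $t'<t$, we have $\mu_u(t-t')>1$. The strategy either makes a transfer to $u$ in $(t',t]$ or keeps a copy there throughout. Each primary request thus accounts for a separate cost of at least $1$, so $q\le\OPT$.

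Cut the optimal strategy after the last request of each epoch, and apply Proposition~\ref{prop:forest} to each part. The extra term is $0$ for the first epoch and at most $n\Delta\le m$ for each later one. There are at most $q/m$ later epochs. So the forests have total weight at most $\OPT+q\le2\cdot\OPT$.
\end{proof}

\section{Proof of Lemma \ref{lem:trees}}
\begin{proof}
(a) Take a lowest vertex $v$ with at least $p/3$ arcs below it. A branch at $v$ is an arc to a child together with the subtree of that child. Each branch has at most $\lceil p/3\rceil\le2p/3$ arcs. If some branch has at least $p/3$ arcs, take that branch. Otherwise, collect branches until they have at least $p/3$ arcs, at which point they have fewer than $2p/3$. The chosen arcs form an arborescence, and so do the remaining ones. Both have at most $2p/3$ arcs.

(b) Process the vertices from the leaves upward. Let $g(v)$ be the largest weight of a downward path from $v$, possibly empty, whose vertices other than $v$ are unmarked. Mark a non-root vertex $v$ if $g(v)$ plus the weight of the arc entering $v$ exceeds $\sigma$. Finally, mark the root.

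For each unmarked child $v'$ of a vertex $v$, the weight of the arc $(v,v')$ plus $g(v')$ is at most $\sigma$. Hence $g(v)\le\sigma$ for all $v$, which gives the required bound on paths. To each marked non-root vertex $v$, assign its entering arc and a path attaining $g(v)$. These arcs weigh more than $\sigma$ in total, and $v$ is the nearest marked ancestor of each of their heads. The assigned sets are therefore disjoint, and there are at most $w(P)/\sigma$ of them.
\end{proof}

\end{document}
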